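# A GAP OF $2^{\Omega(\sqrt{\log n})}$ IN THE PAIR-WISE LOWER BOUND FOR THE COVERING PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The constraints of a covering problem in $n$ binary variables,

$$\sum_{j=1}^{n} a_{ij}P_j\ge 1,\qquad i=1,\dots,m,\qquad a_{ij}\in\{0,1\}, \tag{I}$$

can often be exchanged for fewer linear inequalities with the same binary solutions. Let $\rho$ be the least number that will serve. Breuer bounded $\rho$ from below by examining the constraints two at a time. His argument gives, more generally, $\rho\ge\chi$, where $\chi$ is the chromatic number of a conflict graph on the constraints.

We obtain systems with two variables in each constraint for which $\chi\le 32$ and $\rho\ge 2^{\Omega(\sqrt{\log n})}$. This gap exceeds every power of $\log n$, and it carries over to the dimension of partially ordered sets. For $32\le k\le\log_2 n$ we obtain such systems with $\chi\le k$ and $\rho\ge 2^{\Omega(\sqrt{k\log n})}$. We also show that the largest $\rho$ compatible with $\chi\le2$ is $\Theta(n)$ when each constraint has exactly three variables, and is $2^{n-o(n)}$ when the constraints may have any length.

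## THE COVERING PROBLEM AND ITS REPLACEMENTS

Let $\alpha$ be a system of the form (I). We take $\alpha$ to be reduced: each constraint has at least two variables, and no constraint implies another. Breuer [1] calls a shorter system of linear inequalities a *proper replacement* for $\alpha$ if it has the same solutions in $\{0,1\}^n$. Let $\rho(\alpha)$ be the least number of inequalities, with arbitrary real coefficients, having these solutions.

The lower bound of [1, Theorem 5] is $\rho\ge K$, where $K$ counts the constraints that cannot be merged with any other single constraint. The proof shows that certain pairs of constraints cannot be enforced by one inequality. Coloring the graph of all such pairs gives a stronger bound $\chi$, defined in Section A. The subject of this paper is how accurate that bound is.

When every constraint has two variables, $\chi$ is the bound of Chvátal and Hammer [2] for the threshold dimension of a graph. Raschle and Simon [3] proved that it is exact when $\chi\le2$; see also [4]. Cozzens and Leibowitz [5] showed that it is not always exact. The largest published gap known to us is that of Felsner and Trotter [6], who treat the corresponding problem for partially ordered sets. Their examples have chromatic number $O(t)$ and dimension at least $(3/2)^{t-1}$, and they ask whether dimension is bounded by a function of the chromatic number.

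Our concern is the rate at which the gap can grow with $n$. The main result, Theorem 5, gives systems with two variables in each constraint such that

$$\chi\le 32,\qquad \rho\ge\tfrac1{160}\,2^{\sqrt{\log_3 n}} .$$

With $k$ colors, $32\le k\le\log_2 n$, it gives $\rho\ge2^{\Omega(\sqrt{k\log n})}$, where the examples of [6] give $2^{\Omega(k)}$. The new step is a coloring of matrices by rank and leading entries, whose number of colors does not depend on the size of the matrices.

Section A defines the bounds, and Section B gives a counting technique. The coloring is constructed in Section C and applied in Section D. Section E treats longer constraints, for which two colors already permit a large gap.

## A. CONFLICTS BETWEEN ROWS

**Definitions:**

1. A *row* of $\alpha$ is the set of variables appearing in one constraint. A set of variables is *free* if it contains no row. Thus a binary vector satisfies $\alpha$ iff its *zero set* $Z=\{j\mid P_j=0\}$ is free.

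2. On binary vectors, every linear inequality can be written as $w(Z)\le\theta$, where $w(Z)=\sum_{j\in Z}w_j$. It *cuts* $Z$ if $w(Z)>\theta$. It is *valid* if it cuts no free set. No assumption is made on the signs of the $w_j$.

3. Rows $R_1,\dots,R_\ell$, not necessarily distinct, form an *obstruction of order $\ell$* if there are free sets $F_1,\dots,F_\ell$ such that, as multisets,
$$R_1+\dots+R_\ell=F_1+\dots+F_\ell . \tag{1}$$
Two rows *conflict* if they form an obstruction of order 2.

4. $\chi_L(\alpha)$ is the least number of colors for the rows such that no obstruction of order at most $L$ has only one color. We write $\chi=\chi_2$.

Condition (1) is the summability condition of threshold logic [7]. For $\ell=2$ it is the test of [1, Theorem 3]. The following theorem restates the argument of [1] in these terms.

**Theorem 1:** $K\le\chi_2\le\chi_3\le\dots\le\rho$.

**Proof:** By [1, Theorem 4], the rows counted by $K$ are those $R$ for which $|R\setminus R'|\ge2$ and $|R'\setminus R|\ge2$ for every other row $R'$. Take two such rows $R,R'$, and choose $j\in R\setminus R'$ and $j'\in R'\setminus R$. The set $R-j+j'$ does not contain $R$. It contains no other row, since it has only one element outside $R$. It is therefore free, and so is $R'-j'+j$. Hence $R$ and $R'$ conflict, which gives $K\le\chi_2$.

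Now take $\rho$ inequalities with the same binary solutions as $\alpha$. Each is valid, and each row is cut by one of them. Color a row by an inequality which cuts it. An obstruction of one color would give
$$\ell\theta<\sum_i w(R_i)=\sum_i w(F_i)\le\ell\theta .$$
Hence $\chi_L\le\rho$ for every $L$. The remaining inequalities follow from Definition 4. ∎

**Example:** For the rows $\{1,2\},\{2,3\},\{3,4\}$ we have $K=0$. The first and last rows conflict, because $\{1,3\}$ and $\{2,4\}$ are free. The system $P_1+2P_2+P_3\ge2$, $P_3+P_4\ge1$ then shows that $\chi=\rho=2$.

## B. A SELECTION TECHNIQUE

Suppose that each member of some family may be made either a row or a free set. If the family is large, some choice forces $\rho$ to be large. The proof uses Chow's uniqueness argument [8]. Related bounds for the dimension of height-two posets appear in [9] and [10], and we claim no novelty for this step.

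**Definition:** A *section* of a family $T$ of sets is a subfamily $\{Z\in T\mid w(Z)>\theta\}$, for some real $w$ and $\theta$.

**Theorem 2:** Let $T$ be a family of $r$-element subsets of an $n$-element set, where $r\in\{2,3\}$ and $n\ge2$. There is a subfamily $T'\subseteq T$ which is not the union of fewer than $|T|/(20n)$ sections of $T$. Consequently, if $\alpha$ is a system on these $n$ variables in which the members of $T'$ are rows and those of $T\setminus T'$ are free, then
$$\rho(\alpha)\ge\frac{|T|}{20n}.$$

**Proof:** The degree vector of a subfamily records how many of its members contain each element. We first show that this vector determines a section.

Let $S,S'$ be sections with the same degree vector, and let $w,\theta$ define $S$. Then $|S|=|S'|$, and so
$$\sum_{Z\in S\setminus S'}(w(Z)-\theta)=\sum_{Z\in S'\setminus S}(w(Z)-\theta).$$
Every term on the left is positive, and no term on the right is positive. Hence $S\subseteq S'$, and $S=S'$.

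A section with $s$ members has a degree vector with sum $rs$. For $0<z<1$, the number of nonnegative integer vectors with this sum is at most $z^{-rs}(1-z)^{-n}$. Taking $z=2^{-1/6}$, we find that at most $2^{s/2}10^n$ sections have $s$ members.

Put each member of $T$ into $T'$ independently with probability $1/2$. The probability that $T'$ contains a section with at least $10n$ members is at most
$$\sum_{s\ge10n}2^{-s}\,2^{s/2}10^n<4\left(\tfrac{10}{32}\right)^n<\tfrac12 .$$
Also $|T'|\ge|T|/2$ with probability at least $1/2$. Some $T'$ therefore has at least $|T|/2$ members and contains no such section. This proves the first statement.

For the second, the members of $T$ cut by a valid inequality form a section contained in $T'$, and every member of $T'$ must be cut. ∎

## C. TWO VARIABLES IN EACH ROW (COLORING)

All matrices in this section are $h\times h$ matrices over the field $\mathbb F_3=\{0,1,-1\}$. Vectors in $\{0,1\}^h$ are regarded as columns over this field.

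**Definition:** Let $E$ be a nonzero matrix, and let $x,y\in\{0,1\}^h$. Let $i$ be the index of the first nonzero row of $E$, and $j$ that of its first nonzero column. The *label* $\lambda(E,x,y)$ consists of

a) the parity of the rank of $E$;

b) the coordinate $x_i$, and the first nonzero entry of row $i$;

c) the coordinate $y_j$, and the first nonzero entry of column $j$.

Each of these five items has two possible values, so there are at most 32 labels for every $h$.

**Theorem 3:** Let $E,E'$ be nonzero matrices and $x,x',y,y'\in\{0,1\}^h$. If
$$E+E'=(x-x')(y'-y)^{\mathsf T}, \tag{2}$$
then $\lambda(E,x,y)\ne\lambda(E',x',y')$.

**Proof:** Put $u=x-x'$ and $v=y'-y$, and assume that the labels agree. By (2) the ranks of $E$ and $E'$ differ by at most 1. Since their parities agree, the ranks are equal.

We claim that $u$ lies in the column space of $E$, or $v^{\mathsf T}$ lies in its row space. If the second alternative fails, there is a vector $z$ with $Ez=0$ and $v^{\mathsf T}z=1$. Then $E'z=u$. The column space of $E'$ thus contains $u$, and hence also every column of $E=uv^{\mathsf T}-E'$. Equality of the ranks makes the two column spaces equal, which gives the first alternative.

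*Case 1.* Let $u$ lie in the column space of $E$. By (2) this space contains the columns of $E'$, so the two column spaces are equal. A row of a matrix is zero iff the corresponding coordinate vanishes on the column space. Hence $E$ and $E'$ have their first nonzero row at the same index $i$.

By b) we have $x_i=x'_i$, that is, $u_i=0$. Equation (2) now says that row $i$ of $E'$ is the negative of row $i$ of $E$. Their first nonzero entries differ, contrary to b).

*Case 2.* Let $v^{\mathsf T}$ lie in the row space of $E$. In the same way the two row spaces are equal, and the first nonzero columns have the same index $j$. By c) we have $v_j=0$. These columns are then negatives of each other, contrary to c). ∎

We next build a graph in which every conflict leads to equation (2). It is a graph defined by a system of equations, of the general kind studied by Lazebnik and Woldar [11].

**Definitions:**

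1. A *code* is a nonempty set $C$ of words $x=(x^1,\dots,x^t)$, with blocks $x^\nu\in\{0,1\}^h$, such that two distinct words differ in more than $t/2$ blocks. For $t=1$ we may take $C=\{0,1\}^h$.

2. Let $X$ and $Y$ be disjoint copies of the set of pairs consisting of a word of $C$ and a list of $t$ matrices. For $a=(x,U)\in X$ and $b=(y,V)\in Y$, put
$$E^\nu(a,b)=U^\nu+V^\nu-x^\nu(y^\nu)^{\mathsf T},\qquad \nu=1,\dots,t .$$
The bipartite graph $H$ joins $a$ to $b$ iff all $t$ of these matrices are zero.

3. For a set $M$ of edges of $H$, the system $\alpha(M)$ has one variable for each element of $X\cup Y$. Its rows are all pairs within $X$, together with all pairs $\{a,b\}$ such that $a\in X$, $b\in Y$ and $ab\notin M$.

**Theorem 4:**

a) $H$ has $2|C|\,3^{th^2}$ vertices, is regular of degree $|C|$, and has no cycle of length 4.

b) For every set $M$ of edges of $H$, we have $\chi(\alpha(M))\le32t$.

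**Proof:** Let $a=(x,U)$, $a'=(x',U')$, $b=(y,V)$ and $b'=(y',V')$. In the expression
$$E^\nu(a,b)+E^\nu(a',b')-E^\nu(a,b')-E^\nu(a',b)$$
all the matrices $U^\nu,U'^\nu,V^\nu,V'^\nu$ cancel. Therefore, if $ab'$ and $a'b$ are edges of $H$, then for every $\nu$
$$E^\nu(a,b)+E^\nu(a',b')=(x^\nu-x'^\nu)(y'^\nu-y^\nu)^{\mathsf T}. \tag{3}$$

a) The number of vertices follows from the definition. A vertex has exactly one neighbor with each given word, so its degree is $|C|$.

In a cycle $a,b,a',b'$ of length 4 we would therefore have $x\ne x'$ and $y\ne y'$. Each of these pairs differs in more than half of the blocks, so both differ in some block $\nu$. The right side of (3) is then nonzero while the left side is zero, which is impossible.

b) We first determine the form of a conflict $R+R'=F+F'$. Every row has at least one element in $X$, and every free set has at most one. Hence all four sets have exactly one.

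Write $R=\{a,b\}$ and $R'=\{a',b'\}$, and name the free sets so that $a\in F$ and $a'\in F'$. Since $F$ is free, $b\notin F$. Thus $b\in F'$, and so $a'b\in M$. Likewise $ab'\in M$. In particular $a\ne a'$ and $b\ne b'$, and (3) holds.

The colors will be pairs consisting of a block index and a label.

- If $ab\notin H$, let $\nu$ be the first index with $E^\nu(a,b)\ne0$. Give $\{a,b\}$ the color $\big(\nu,\lambda(E^\nu(a,b),x^\nu,y^\nu)\big)$.
- If $ab\in H\setminus M$, give $\{a,b\}$ the color $(1,\lambda_0)$, where $\lambda_0$ is one fixed label whose first item is "even."
- Give the rows within $X$, which have no conflicts, any color.

Suppose that $\{a,b\}$ and $\{a',b'\}$ conflict and have the same color. If neither is an edge of $H$, then (3), at their common index $\nu$, contradicts Theorem 3. If both are edges of $H$, there is a cycle of length 4.

Finally, let $ab\in H$ and $a'b'\notin H$. The common color is $(1,\lambda_0)$, so $E^1(a',b')$ is nonzero and has even rank. But $E^1(a,b)=0$, and (3) shows that this rank is at most 1. This is again a contradiction. ∎

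## D. TWO VARIABLES IN EACH ROW (THE GAP)

Since Theorem 4 holds for every $M$, we may choose $M$ by Theorem 2.

**Theorem 5:**

a) For every $n\ge81$ there is a system on at most $n$ variables, with exactly two variables in each row, such that
$$\chi\le32,\qquad \rho\ge\tfrac1{160}\,2^{\sqrt{\log_3 n}} .$$

b) For all integers $n,k$ with $32\le k\le\log_2n$, there is such a system with
$$\chi\le k,\qquad \rho\ge\tfrac1{40}\,2^{\sqrt{k\log_2n}\,/60}.$$

**Proof:** Let $N=2|C|3^{th^2}$, and let $T$ be the edge set of $H$, so that $|T|=|C|N/2$. Choose $T'$ by Theorem 2 and put $M=T\setminus T'$. In $\alpha(M)$ the members of $T'$ are rows and the members of $M$ are free. By Theorems 2 and 4, this system on $N$ variables satisfies
$$\chi\le32t,\qquad\rho\ge|C|/40 . \tag{4}$$

a) Take $t=1$, $h=\lfloor\sqrt{\log_3n}\rfloor-1\ge1$, and $C=\{0,1\}^h$. Then
$$N=2^{h+1}3^{h^2}\le3^{(h+1)^2}\le n,\qquad |C|\ge\tfrac14\,2^{\sqrt{\log_3n}},$$
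and (4) gives the result.

b) Take $t=\lfloor k/32\rfloor$ and $h=\lfloor\sqrt{(\log_2n)/(2t)}\rfloor$. The hypotheses give $t\ge k/64$ and $h\ge4$.

A given word agrees in at least $t/2$ blocks with at most $2^t2^{ht/2}$ words. Choosing words greedily therefore yields a code with
$$|C|\ge2^{ht/2-t}\ge2^{ht/4}.$$
Since $h\ge4$, we have $N\le2^{1+ht}3^{th^2}\le2^{2th^2}\le n$. For the same reason $h\ge\frac45\sqrt{(\log_2n)/(2t)}$, and so
$$\frac{ht}4\ge\frac15\sqrt{\frac{t\log_2n}2}\ge\frac{\sqrt{k\log_2n}}{60}.$$
The result again follows from (4). ∎

Theorem 2 can also be applied to incidence graphs of points and axis-parallel boxes without cycles of length 4, such as those considered in [9]. In any fixed dimension, however, these graphs have average degree at most a power of $\log n$, by Basit, Chernikov, Starchenko, Tao and Tran [12]. Theorem 3 is what allows a larger degree with a fixed number of colors.

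**Definition:** The *dimension* of a finite poset is the least number of linear extensions whose intersection is the given order. Its *graph of incomparable pairs* [6] has the ordered incomparable pairs as vertices, with $(u,v)$ adjacent to $(u',v')$ iff $u\le v'$ and $u'\le v$.

**Corollary 1:** For every $h\ge2$ there is a poset of height two on $N=2^{h+1}3^{h^2}$ elements whose graph of incomparable pairs is 32-colorable, and whose dimension is at least
$$\frac{2^h-2}{40}=2^{(1-o(1))\sqrt{\log_3N}} .$$

**Proof:** Take $t=1$ and $C=\{0,1\}^h$. The regular bipartite graph $H$ has two disjoint perfect matchings. Let $T$ consist of its other edges, choose $T'$ by Theorem 2, and put $M=H\setminus T'$. Every vertex has degree at least 2 in $M$. Order $X\cup Y$ by putting $a<b$ iff $a\in X$, $b\in Y$ and $ab\in M$.

Given a linear extension, let $w$ be the position on $X$ and the negative of the position on $Y$. The pairs $ab\in T$ in which $a$ comes after $b$ form the section with $\theta=0$, and this section lies in $T'$. For a family of extensions whose intersection is the order, these sections cover $T'$. The dimension is therefore at least $|T|/(20N)=(2^h-2)/40$.

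For each incomparable pair $(u,v)$, choose $a\in X$ and $b\in Y$ with $a\le u$, $v\le b$ and $ab\notin M$. If $u\in X$ and $v\in Y$, take $a=u$ and $b=v$. In each of the other three cases, the absence of a choice would give a cycle of length 4 in $M$, since all degrees are at least 2.

Give $(u,v)$ the color of the row $\{a,b\}$ in Theorem 4. For adjacent pairs we have $a\le u\le v'\le b'$ and $a'\le u'\le v\le b$. Thus $ab',a'b\in M$, the two rows conflict, and the colors differ. ∎

In particular, the function asked for in [6] does not exist.

## E. LONGER ROWS

We use the theorem of Raschle and Simon [3], together with the correspondence of [2], in the following form: *if every row has exactly two variables and $\chi\le2$, then $\rho\le2$.* The next theorem extends this to longer rows, with the correct order of growth for rows of three variables.

**Theorem 6:**

a) If every row of a system on $n$ variables has exactly $r\ge2$ variables and $\chi\le2$, then $\rho\le2\binom n{r-2}$. For $r=3$ this is $\rho\le2n$.

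b) For every $n\ge5$ there is a system on at most $n$ variables, with exactly three variables in each row, such that $\chi\le2$ and $\rho\ge(n-4)/120$.

**Proof:** a) For a set $Q$ of $r-2$ variables, let $\alpha_Q$ be the system on the other variables whose rows are the pairs $R\setminus Q$, where $R\supseteq Q$ is a row of $\alpha$.

Consider a conflict in $\alpha_Q$, with free sets $F,F'$. The two pairs are disjoint, since a common element would lie in both $F$ and $F'$, and one of these sets would then contain a row. Each of $F,F'$ therefore takes exactly one element from each pair.

The sets $F\cup Q$ and $F'\cup Q$ have $r$ elements and are not rows, so they are free in $\alpha$. Thus the corresponding rows of $\alpha$ conflict. It follows that $\chi(\alpha_Q)\le2$, and hence $\rho(\alpha_Q)\le2$.

We now use the conditioning device of [1, Theorem 12]. Replace each of the at most two inequalities $\sum_j d_jP_j\ge d_0$ for $\alpha_Q$ by
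$$\Lambda\sum_{j\in Q}P_j+\sum_{j\notin Q} d_jP_j\ge d_0 .$$
Here $\Lambda$ is so large that the inequality holds whenever some variable of $Q$ equals 1. The new inequalities exclude exactly those zero sets which contain a row containing $Q$. Taken over all $Q$, they have the same binary solutions as $\alpha$.

b) Let $q$ be the largest odd integer not exceeding $n$, and take the residues modulo $q$ as variables. Let $T$ be the family of three-element sets with sum zero. Of the $q^2$ ordered triples with sum zero, at most $3q$ have a repeated entry. Hence $|T|\ge q(q-3)/6$.

Choose $T'$ by Theorem 2. Take as rows the members of $T'$ and all three-element sets with nonzero sum. Then $\rho\ge(q-3)/120\ge(n-4)/120$.

A member of $T$ is determined by any two of its elements. Consequently no set of four variables is free. In a conflict $R+R'=F+F'$, both free sets therefore belong to $T\setminus T'$, and the sums of $R$ and $R'$ are negatives of each other.

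These sums cannot be zero. Indeed, $F$ shares two elements with $R$ or with $R'$, and would then be equal to that row. We obtain a proper coloring by giving one color to the rows with sum in $\{0,\dots,(q-1)/2\}$ and another to the rest. ∎

For rows of unrestricted length, systems needing $2^{n-o(n)}$ inequalities are well known [13]. One may take as rows a largest class of $\lfloor n/2\rfloor$-element sets having the same sum modulo $n$, which is a code of Graham and Sloane [14]. In that example $K$ already equals $\rho$. If we work modulo a prime and take the *complement* of a class, $\rho$ remains almost as large, while every bound of fixed order becomes constant.

We need the theorem of Dias da Silva and Hamidoune [15]: *if $p$ is prime, $W$ is a set of residues modulo $p$, and $1\le s\le|W|$, then the sums of $s$ distinct elements of $W$ take at least $\min\{p,\ s|W|-s^2+1\}$ values.*

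**Theorem 7:** Let $n\ge4$ and $g=\lfloor n/2\rfloor$, and let $p$ be a prime with $n\le p\le2n$. Take as rows the $g$-element subsets of $\{1,\dots,n\}$ whose sum is not divisible by $p$. Then
$$\chi_L\le\binom L2+1\quad\text{for }2\le L<n,\qquad\text{and}\qquad \rho\ge2^{\,n-O(\sqrt n\log n)} .$$
In particular $\chi\le2$.

**Proof:** The $g$-element subsets of a $(g+1)$-element set have distinct sums modulo $p$. Hence a free set has at most $g$ elements. In an obstruction (1), every $F_i$ therefore has exactly $g$ elements and sum zero. If $\sigma(R)\in\{1,\dots,p-1\}$ denotes the sum of $R$ modulo $p$, then $p$ divides $\sum_i\sigma(R_i)$.

Remove from the interval $(0,1)$ all fractions with denominator at most $L$. At most $\binom L2+1$ open intervals remain. Since $L<p$, each number $\sigma(R)/p$ lies in one of them, and we use that interval as the color of $R$.

For $\ell\le L$ rows of one color, the mean of the numbers $\sigma(R_i)/p$ lies in the same interval. It is therefore not a multiple of $1/\ell$, and these rows do not form an obstruction. This proves the bound on $\chi_L$.

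Now let $w(Z)\le\theta$ be valid. List the variables as $j_1,\dots,j_n$ in order of nonincreasing weight. Put $Z_0=\{j_1,\dots,j_g\}$ and $s=\lceil\sqrt p\,\rceil$. Suppose that the inequality cuts a row $R$ with $|R\setminus Z_0|\ge s$. Comparing elements in the listed order gives
$$\theta<w(R)\le w\big(\{j_1,\dots,j_{g-s}\}\cup\{j_{g+1},\dots,j_{g+s}\}\big).$$
The set on the right has the least weight among the sets
$$\{j_1,\dots,j_{g-s}\}\cup W',\qquad W'\subseteq\{j_{g-s+1},\dots,j_{g+s}\},\quad|W'|=s .$$
All these sets are therefore cut. Since $s^2+1>p$, their sums include every residue by [15]. One of them is thus free, contrary to validity.

A valid inequality consequently cuts at most
$$\sum_{i<s}\binom gi\binom{n-g}i\le n^{2s}$$
rows. Each $(g-1)$-element set lies in at most one $g$-element set with sum zero. Hence at most $\frac1g\binom n{g-1}\le\frac12\binom ng$ of the $g$-element sets fail to be rows. Since every row must be cut,
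$$\rho\ge\frac1{2n^{2s}}\binom ng=2^{\,n-O(\sqrt n\log n)} .\qquad∎$$

No reduced system has more than $2^n$ rows, so the exponent in Theorem 7 is asymptotically best possible.

Table I collects the results. We have not proved upper bounds matching its second and third lines, and we do not claim that 32 is the least number of colors for which the second line holds.

**TABLE I**

*Largest value of $\rho$ for systems on at most $n$ variables, $n$ large*

| Variables in each row | Hypothesis | Largest $\rho$ | Source |
|---|---|---|---|
| 2 | $\chi\le2$ | $2$ | [3] |
| 2 | $\chi\le32$ | at least $2^{\sqrt{\log_3n}}/160$ | Theorem 5a |
| 2 | $\chi\le k$, where $32\le k\le\log_2n$ | at least $2^{\Omega(\sqrt{k\log n})}$ | Theorem 5b |
| 3 | $\chi\le2$ | $\Theta(n)$ | Theorem 6 |
| any number | $\chi\le2$ | $2^{n-o(n)}$ | Theorem 7 |
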